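# Offline Reinforcement Learning: Which Value Function Classes Can Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster, Krishnamurthy, Simchi-Levi and Xu (2021) designed a value function class and a data distribution for which realizability and concentrability do not permit sample-efficient offline reinforcement learning. We ask what happens for the class and the distribution that a learner actually has. For every class and every state distribution, we show that the minimax error of estimating $Q^\star$ is governed, up to polynomial factors, by an explicit modulus of continuity. For two actions and atomless data, a second modulus governs policy optimization. We also give a version for admissible data.

It follows that concentrability has almost no value on atomless data: whatever is learnable with it is learnable without it at every smaller discount factor. Hard classes are also the rule. Linear features that are uniform on *any* symmetric convex body in $\mathbb R^d$ require $\exp(\Omega(d))$ samples at concentrability $2$. For the Euclidean ball, the sample complexity is $(1-\gamma^2)^{-d/2}$ up to polynomial factors. With admissible data and concentrability $C$, it becomes $C^{\gamma^2/(1-\gamma^2)+o(1)}$ in dimension $\lceil\log^2C\rceil$.

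## 1 Introduction

In supervised learning, one can inspect a function class and an input distribution and decide whether learning is possible. Offline reinforcement learning has no comparable test. Its two basic assumptions are *realizability*, which says that the class contains $Q^\star$, and *concentrability*, which says that the data cover everything a policy can reach. Chen and Jiang (2019) conjectured that these assumptions are insufficient, and Foster et al. (2021) proved it.

That proof exhibits a single hard pair of class and distribution. The class has two elements, so no measure of size explains its hardness, and its values are tuned so that reachable and unreachable states imitate each other. A learner with different features might hope to be unaffected. This suggests a question:

> *For which classes and data distributions do realizability and concentrability suffice, and does concentrability ever make the difference?*

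**Contributions.** We answer with upper and lower bounds in terms of one quantity, which can be computed from the class and the distribution. Roughly, two candidates $f$ and $g$ can be told apart only if the data contain points where $f-g$ leaves the range of $\gamma(V_f-V_g)$, or if individual states repeat. We give a parallel answer for admissible data and evaluate both answers for linear features.

Foster et al. close by asking for a distribution-dependent theory of offline RL. Our results provide one in which the class and the distribution are fixed and the dynamics are worst case.

### 1.1 Offline Reinforcement Learning Setting

**Markov decision processes.** Let $\mathcal S$ be a standard Borel space and $\mathcal A$ a set of $A<\infty$ actions. Let $\gamma\in[0,1)$ and $H=1/(1-\gamma)$. Episodes may end in an absorbing, reward-free state $\bot\notin\mathcal S$, and we set all functions to zero there.

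An MDP consists of an initial distribution $d_0$ on $\mathcal S\cup\{\bot\}$ and a kernel $K(\cdot\mid s,a)$ giving the joint law of the reward $r\in[-4,4]$ and the next state $s'$. We write $P$ for the next-state kernel, $J(\pi)$ for the discounted return, and $Q^\star$ for the optimal action-value function.

**Offline learning.** The learner knows a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[-1,1]$ and a distribution $\rho$ on $\mathcal S$. It does not know $K$ or $d_0$. It receives $n$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu:=\rho\times\mathrm{Unif}(\mathcal A)$. A measure on $\mathcal S\times\mathcal A$ is *admissible* if it is the restriction of the law of $(s_t,a_t)$, for some time $t$ and some possibly non-stationary policy. We assume:

- **Realizability.** $Q^\star\in\mathcal F$.
- **Concentrability.** Every admissible measure is at most $C\mu$, where $C\ge A$. Since any action can be played last, this says that every admissible state marginal is at most $(C/A)\rho$.

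The error of an estimate $f$ is $\sup_\nu\int|f-Q^\star|\,d\nu$, with the supremum over admissible $\nu$. The regret of a policy $\pi$ is $J(\pi^\star)-J(\pi)$. Let $\mathrm{Err}_n(C)$ and $\mathrm{Reg}_n(C)$ be the minimax expected error and regret over all MDPs satisfying both assumptions. A superscript $\mathrm{adm}$ restricts to MDPs in which $\mu$ is a mixture of admissible distributions.

The wide reward range lets every member of $\mathcal F$ be realized with nondegenerate noise. The map $r\mapsto\frac12+\frac r8$ restores rewards in $[0,1]$, and covering $\bot$ with half of the data costs a factor of two in $C$. Unlike Foster et al., we allow random rewards.

### 1.2 Main Results

Write $V_f=\max_af(\cdot,a)$. To a pair $f,g\in\mathcal F$ we associate

$$e=f-g,\qquad u=V_f-V_g,\qquad U=[\inf u,\ \sup u].$$

The extrema are over all of $\mathcal S\cup\{\bot\}$, so $0\in U$. We also define the *disagreement* and the *conflict* at a state:

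$$\Delta(s)=\max_a|e(s,a)|,\qquad \chi(s)=\min_a\big\{V_f(s)-f(s,a)+V_g(s)-g(s,a)\big\}.$$

Let $\|\cdot\|$ be the $L^2(\mu)$ norm, and let $B_\tau=\{s:\rho(\{s\})>\tau\}$ be the set of heavy states. For $W\in\{\Delta,\chi\}$, define

$$\omega_W(\delta,\tau)=\sup\Big\{\int\theta W\,d\rho\ :\ \big\|\mathrm{dist}\big(e,\ \gamma(1-\theta)U\big)\big\|\le\delta\Big\}.\tag{1}$$

The supremum is over $f,g\in\mathcal F$ and measurable $\theta:\mathcal S\to[0,1]$ vanishing on $B_\tau$. The distance is taken pointwise, from $e(s,a)$ to the interval $\gamma(1-\theta(s))U$. For atomless $\rho$ we drop $\tau$.

To interpret (1), note that if $f$ and $g$ satisfy the same Bellman equation, then $e=\gamma Pu\in\gamma U$. Think of $\theta(s)$ as the fraction of the data near $s$ that is reachable. That fraction may not move to uncovered states, which shrinks the interval. Thus $\omega_W$ is the largest reachable disagreement or conflict that can be hidden.

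Let $\mathcal G\subseteq\mathcal F$ be a smallest $1/n$-net in the supremum norm, and put

$$\ell=\log(2n|\mathcal G|),\qquad \eta=\sqrt{\ell/n}.$$

Throughout, $c$ is a large absolute constant whose value may change.

**Theorem 1.1 (Main theorem).** *Let $\mathcal F$, $\rho$, $\gamma$, $n$ and $C\ge A$ be arbitrary.*

1. *For every $\tau>0$,*
$$\tfrac1{16}\,\omega_\Delta\Big(n^{-1/2},\tfrac1{10n^2}\Big)\le \mathrm{Err}_n(C)\le cCH^2\Big(\omega_\Delta(c\sqrt A\,\eta,\tau)+\eta+\sqrt{A|B_\tau|/n}\Big).$$
2. *If $\rho$ is atomless, then*
$$\tfrac1{16}\,\omega_\Delta(n^{-1/2})\le\mathrm{Err}_n(C)\le CH\,\omega_\Delta(c\sqrt A\,\eta)+3/n.$$
3. *If $\rho$ is atomless and $A=2$, then*
$$\tfrac1{16}\,\omega_\chi(n^{-1/2})\le\mathrm{Reg}_n(C)\le CH^{3/2}\sqrt{\omega_\chi(c\eta)}+cH/n.$$

To express this as a sample complexity, let $D(\varepsilon)=\inf\{x\ge1:\omega_\Delta(1/x,1/x)\le\varepsilon\}$. Error $\varepsilon$ requires at least $\sqrt{D(16\varepsilon)/10}$ samples. A number polynomial in $D(\varepsilon/(cCH^2))$, $C$, $H$, $\ell$ and $1/\varepsilon$ suffices.

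The modulus does not involve $C$. To see how little concentrability contributes, let $\mathrm{Err}^{\rm free}_n(\beta)$ be the minimax value of $\mathbb E\int\max_a|\hat f-Q^\star|\,d\rho$ over *all* realizable MDPs with discount $\beta$, with no coverage assumption. Clearly $\mathrm{Err}_n(C)\le (C/A)\,\mathrm{Err}_n^{\rm free}(\gamma)$. The converse almost holds.

**Corollary 1.2.** *Let $\rho$ be atomless, $\theta\in(0,1)$, and $1\le m\le n/(c\ell)$. Then*
$$\mathrm{Err}^{\rm free}_n\big((1-\theta)\gamma\big)\le\frac{16}{\theta}\,\mathrm{Err}_m(A)+\frac3n .$$

Consequently, any lower bound on $\mathrm{Err}^{\rm free}$ transfers to concentrability $A$, for the same class and data, after an arbitrarily small increase of the discount factor.

**A characterization for admissible data distributions.** If $\mu$ is admissible, concentrability implies the one-step bound $\mu P\le(C/A)\rho$ on $\mathcal S$, where $\mu P$ is the law of $s'$ in the data. Our second theorem shows that this is essentially its only useful consequence. Define

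$$\omega_W^{\rm adm}(\delta;\beta,\Lambda)=\sup\Big\{\int W\,d\rho:\ f,g\in\mathcal F,\ \ \|e-\beta P'u\|\le\delta\text{ for some kernel $P'$ with }\mu P'\le\Lambda\rho\Big\}.$$

**Theorem 1.3 (Admissible data).** *Let $\rho$ be atomless and let $1/p\ge2$ be an integer. Put*
$$\underline\omega_W=\omega_W^{\rm adm}\Big(n^{-1/2};(1-p)\gamma,\frac{pC}{2A^2}\Big),\qquad \overline\omega_W=\omega_W^{\rm adm}\Big(c\eta;\gamma,\frac CA\Big).$$
*Then*
$$\tfrac14\underline\omega_\Delta\le\mathrm{Err}^{\rm adm}_n(C)\le C\,\overline\omega_\Delta+3/n.$$
*If $A=2$, then also*
$$\tfrac14\underline\omega_\chi\le\mathrm{Reg}^{\rm adm}_n(C)\le CH\sqrt{\overline\omega_\chi}+cH/n.$$

**Linear function approximation.** Let $\Phi\subset\mathbb R^d$, $d\ge2$, be a symmetric convex body, and put $\|w\|_*=\max_{z\in\Phi}\langle w,z\rangle$. There are two actions. A state $s=(s_1,s_2)\in\Phi^2$ lists their feature vectors, and $\rho$ is uniform. The class is $\mathcal F=\{(s,a)\mapsto\langle w,s_a\rangle:\|w\|_*\le1\}$. With $Z\sim\mathrm{Unif}(\Phi)$, define

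$$\Gamma=\min_{\|w\|_*=1}\mathbb E\big(|\langle w,Z\rangle|-\gamma\big)_+^2,\qquad N(\beta,\Lambda)=\Big(\frac{1-\beta^2\Lambda^{-2/(d-1)}}{1-\beta^2}\Big)^{(d-1)/2}.$$

**Theorem 1.4 (Linear features).** *Let $\gamma\in[1/2,1)$.*

1. *For every $C\ge2$,*
$$\frac1{cd}\min\Big\{1,\frac1{\sqrt{n\Gamma}}\Big\}\le\mathrm{Reg}_n(C)\le cH\sqrt{\frac{d\log(2n)}{n\Gamma}}.$$
*The lower bound holds even if $Q^\pi\in\mathcal F$ for all $\pi$. The upper bound holds without concentrability.*
2. *For every $\Phi$, we have $(1-\gamma)^{d+2}/(cd^2)\le\Gamma\le c\exp(-d/c)$. For the Euclidean ball, $(1-\gamma^2)^{d/2}/(cd^3H^3)\le\Gamma\le(1-\gamma^2)^{d/2}$.*
3. *Let $\Phi$ be the unit ball, let $1/p\ge 2H$ be an integer, and let $C\ge64/p$. Then $\mathrm{Reg}_n^{\rm adm}(C)\ge1/(cd^3)$ whenever $n\le N((1-p)\gamma,\,pC/64)$. Moreover, for all $n$,*
$$\mathrm{Reg}^{\rm adm}_n(C)\le\frac cp\sqrt{\frac{H^3d^3\log(2n)\,N(\gamma+p,\,2C/p)}{n}}.$$

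The quantity $N(\gamma,C)$ tends to $(1-\gamma^2)^{-(d-1)/2}$ as $C\to\infty$, and to $C^{\gamma^2/(1-\gamma^2)}$ as $d\to\infty$. For example, fix $\gamma$, take $d=\lceil\log^2C\rceil$ and $1/p=\lceil\log C\rceil$, and let $C\to\infty$. The two bounds in part 3 then meet: the sample complexity of regret $1/(2cd^3)$ is

$$C^{\gamma^2/(1-\gamma^2)+o(1)}.$$

### 1.3 Related Work

**Lower bounds.** The closest work is Foster et al. (2021). From it we take the random planted subset, the averaged reference model, and the device of routing unplanted states into planted ones when the data are admissible. Jia et al. (2024) explain such lower bounds through concentrability in an aggregated MDP, and extend them to trajectory data for policy evaluation. Their reduction starts from a transition model and builds a function class to fit it. In both papers the adversary chooses $\mathcal F$, whereas here $\mathcal F$ and $\rho$ are given. Liu, Snyder and Wei (2026) prove lower bounds under partial coverage.

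For linear classes, Wang et al. (2020), Amortila et al. (2020) and Chen et al. (2021) prove hardness under conditions on the feature covariance. Zanette (2021) treats features in the ball and shows that the number of queries must exceed the inverse measure of a spherical cap, even for the best non-adaptive design. The idea of deferring information to an unobserved cap is his. These instances do not satisfy concentrability. Theorem 1.4 shows that the cap obstruction survives concentrability $2$, occurs for every symmetric convex body, and is the only obstruction for uniform designs.

**Upper bounds.** Known guarantees add conditions such as completeness (Chen and Jiang, 2019), pushforward concentrability (Xie and Jiang, 2021), or trajectory data with all-policy linear realizability (Tkachuk et al., 2024). Perdomo et al. (2022) characterize when linear estimators succeed in a given MDP. Gordon (1995) identified the role of supremum-norm contraction in fitted value iteration.

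Our estimator is a pairwise tournament, as in Xie and Jiang (2021), Liu et al. (2025) and van der Laan et al. (2026). It integrates Bellman residuals against test functions, as in Zanette and Wainwright (2022). What differs is the choice of tests, which come from projections onto convex sets of possible backups. Estimation by pairwise tests between convex hypotheses goes back to Le Cam (1973) and Birgé (1983). Describing minimax risk by a modulus of continuity follows Donoho and Liu (1991).

### 1.4 Preliminaries

We use the performance difference identity

$$J(\pi^\star)-J(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi\big[V^\star(s_t)-Q^\star(s_t,a_t)\big].\tag{2}$$

Its terms are nonnegative. It implies that the greedy policy of $f$ has regret at most $2H$ times the error of $f$.

For any pair $f,g$ we have $\min_ae(s,a)\le u(s)\le\max_ae(s,a)$, and hence $|u|\le\Delta$. For a set of functions $\mathcal K$, we write $\mathsf d(v,\mathcal K)=\inf_{v'\in\mathcal K}\|v-v'\|$.

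Finally, suppose that nonnegative random losses satisfy $L_f+L_g\ge W$ surely, for a constant $W$. For any laws $\mathbb P_f,\mathbb P_g$ and any event $E$, integrating against $\min(\mathbb P_f,\mathbb P_g)$ gives

$$\mathbb E_f[1_EL_f]+\mathbb E_g[1_EL_g]\ge W\big(1-\mathrm{TV}(\mathbb P_f,\mathbb P_g)-\mathbb P_f(E^c)\big).\tag{3}$$

## 2 Learnability of a Given Value Function Class

We first turn any feasible triple $(f,g,\theta)$ in (1) into a hard family of MDPs. We then show that no other source of hardness exists.

### 2.1 Construction: Planted and Unplanted States

Fix $f,g\in\mathcal F$, a function $p:\mathcal S\to[0,\frac12]$, and a next-state kernel $P_0$. Let $R(m)$ be the law on $\{-4,4\}$ with mean $m$. For $h\in\{f,g\}$, put

$$m_h=\frac{h}{1-p}-\gamma P_0V_h\in[-3,3].$$

Suppressing the argument $(s,a)$, define three laws for $(r,s')$:

$$
\begin{aligned}
K_h^{\rm pl}&=R(h)\otimes\delta_\bot,\\
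K_h^{\rm un}&=\frac{\frac p2\,R(-h)\otimes\delta_\bot+(1-p)\,R(m_h)\otimes P_0}{1-p/2},\\
K_h^0&=p\,R(0)\otimes\delta_\bot+(1-p)\,R(m_h)\otimes P_0.
\end{aligned}
$$

Let $\mathbb P_h^0$ be the law of $n$ samples generated from $\mu$ and $K_h^0$.

**Intuition behind the construction.** A planted state ends the episode and pays $h$ on average, which by itself would reveal $h$. The unplanted states contribute equally many terminations with the opposite mean, so terminal rewards carry no information. They make up their own value by moving to states where $f$ and $g$ disagree.

**Lemma 2.1.**

1. *Any MDP that uses either $K_h^{\rm pl}$ or $K_h^{\rm un}$ at each state has $Q^\star=h$.*
2. *We have $\frac p2K_h^{\rm pl}+(1-\frac p2)K_h^{\rm un}=K_h^0$.*
3. *If $b:=e-\gamma(1-p)P_0u$ satisfies $\|b\|\le1.05/\sqrt n$, then $\mathrm{TV}(\mathbb P_f^0,\mathbb P_g^0)\le0.4$.*

**Proof.** Under $K_h^{\rm pl}$, the mean of $r+\gamma V_h(s')$ is $h$. Under $K_h^{\rm un}$, it is $(-\frac p2h+h)/(1-\frac p2)=h$. So $h$ is the bounded solution of the Bellman optimality equation.

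Part 2 follows from $R(h)+R(-h)=2R(0)$.

For part 3, let $|m'|\le3$. Bounding the KL divergence by the chi-square divergence gives
$$\mathrm{KL}(R(m)\,\|\,R(m'))\le\frac{(m-m')^2}{16-m'^2}\le\frac{(m-m')^2}7.$$
Since $m_f-m_g=b/(1-p)$, convexity of KL gives $\mathrm{KL}(\mathbb P_f^0\,\|\,\mathbb P_g^0)\le\frac27n\|b\|^2\le0.32$. Pinsker's inequality finishes the proof. ∎

### 2.2 Proof of Theorem 1.1: Lower Bounds

Let $(f,g,\theta)$ be feasible in (1) for $\delta=n^{-1/2}$ and $\tau=1/(10n^2)$. Set $p=\theta/2$.

Choose $z_-,z_+\in\mathcal S\cup\{\bot\}$ at which $u$ is within $0.05/\sqrt n$ of the two endpoints of $U$. Let $P_0(\cdot\mid s,a)$ be supported on $\{z_-,z_+\}$, with weights that minimize $|b(s,a)|$. Since $(1-\theta)U\subseteq(1-p)U$, we have $\|b\|\le1.05/\sqrt n$.

**The MDP family.** Partition $\mathcal S\setminus B_\tau$ into countably many cells of mass at most $\tau$. Draw an independent uniform number in $[0,1]$ for each cell. The planted set $I$ consists of the states $s\notin B_\tau$ whose cell's number is below $\theta(s)/4$.

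The MDP $M_{h,I}$ uses $K_h^{\rm pl}$ on $I$ and $K_h^{\rm un}$ elsewhere. It starts from $d_0=\rho|_I+(1-\rho(I))\delta_\bot$. By Lemma 2.1 it has $Q^\star=h$. Every episode ends within one step, so concentrability holds with $C=A$.

**Reduction to the reference laws.** For estimation, let $L_h(s)=\max_a|\hat f(s,a)-h(s,a)|$ and $W=\Delta$. For optimization, let $L_h(s)=V_h(s)-\mathbb E_{a\sim\hat\pi(s)}h(s,a)$ and $W=\chi$. In both cases $L_f(s)+L_g(s)\ge W(s)$. The learner's loss in $M_{h,I}$ is at least $\int_IL_h\,d\rho$.

Fix $s\notin B_\tau$. Let $E_s$ be the event that no cell contains two of the $n+1$ points consisting of $s$ and the sampled states. It fails with probability at most $\binom{n+1}2\tau\le0.1$.

Condition on sampled state-action pairs for which $E_s$ holds. The $n+1$ points then belong to $I$ independently. By Lemma 2.1(2), the observed transitions are independent with law $K_h^0$, and they are independent of the event $s\in I$. Samples in $B_\tau$ cause no difficulty, because $K_h^{\rm un}=K_h^0$ there. Hence

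$$\mathbb E\big[1\{s\in I\}L_h(s)\big]\ge\frac{\theta(s)}4\,\mathbb E_h^0\big[1_{E_s}L_h(s)\big].$$

By (3) and Lemma 2.1(3), the sum of the right side over $h\in\{f,g\}$ is at least $\theta(s)W(s)/8$. Integrating over $s$, some $M_{h,I}$ has expected loss at least $\frac1{16}\int\theta W\,d\rho$. This proves all three lower bounds. ∎

If $f$ and $g$ do not depend on the action at $z_\pm$, then $h$ solves the Bellman equation of every policy. In that case $M_{h,I}$ satisfies all-policy realizability.

### 2.3 Proof of Theorem 1.1: Upper Bounds

The first lemma says that the difference of two surviving candidates approximately satisfies any convex constraint that its true backup satisfies. It is proved in Appendix A.

**Lemma 2.2.** *Fix $\tau>0$. For each ordered pair in $\mathcal G$, fix at most two nonempty convex sets of functions bounded by $2$. The learner can form a set $\mathcal V\subseteq\mathcal G$ such that, in any realizable MDP, the following hold with probability at least $1-1/n$. The set $\mathcal V$ contains a function $g^\star$ with $\|g^\star-Q^\star\|_\infty\le1/n$. For every pair in $\mathcal V$ and each of its sets $\mathcal K$,*

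$$\mathsf d(e,\mathcal K)\le\mathsf d(\gamma Pu,\mathcal K)+c_0\eta,\tag{4}$$

$$\int_{B_\tau\times\mathcal A}|e-\gamma Pu|\,d\mu\le c_0\big(\eta+\sqrt{A|B_\tau|/n}\big).\tag{5}$$

*Here $c_0$ is an absolute constant.*

The main step is to find a convex constraint that expresses concentrability, even though the learner does not know which states are reachable.

**Lemma 2.3.** *Fix $W\in\{\Delta,\chi\}$ and put $\delta=3c_0\sqrt A\,\eta$. The sets in Lemma 2.2 can be chosen so that, on its event, every pair in $\mathcal V$ and every admissible state marginal $\nu=(C/A)\sigma\rho$ satisfy*

$$\int_{\mathcal S\setminus B_\tau}\sigma W\,d\rho\le H\,\omega_W(\delta,\tau).$$

**Proof.** Let $\mathcal K_0$ be the set of functions with values in $\gamma U$. Let $\mathcal K_1$ be the set of functions $v$ such that $v(s,a)\in\gamma(1-\theta(s))U$ everywhere, for some $\theta:\mathcal S\to[0,1]$ that vanishes on $B_\tau$ and has $\int\theta W\,d\rho>\omega_W(\delta,\tau)$. We omit $\mathcal K_1$ if it is empty.

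Both sets are convex, because $\alpha U+\alpha'U=(\alpha+\alpha')U$ for $\alpha,\alpha'\ge0$. By the definition (1),

$$\mathsf d(e,\mathcal K_1)\ge\delta.\tag{6}$$

*Covered states have $u$ close to $\gamma U$.* Put $x(s)=\max_a\mathrm{dist}(e(s,a),\gamma U)$. Since $\gamma Pu\in\mathcal K_0$, inequality (4) gives $\int x^2d\rho\le Ac_0^2\eta^2$. Since $u(s)$ lies between the extreme values of $e(s,\cdot)$, we have $\mathrm{dist}(u,\gamma U)\le x$. Jensen's inequality then gives $\mathrm{dist}(Pu,\gamma U)\le Px$.

*Reachable states move to covered states.* By concentrability we may take $0\le\sigma\le1$. Put $\sigma'=\sigma1_{\mathcal S\setminus B_\tau}$ and $\theta=(1-\gamma)\sigma'$. Writing $Pu=(1-\sigma')Pu+\sigma'Pu$ shows that $Pu$ is pointwise within $\sigma'Px$ of

$$(1-\sigma')U+\sigma'\gamma U=(1-\theta)U.$$

Let $\nu^+$ be the admissible state marginal obtained by taking a uniform action from $\nu$. Then

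$$\|\sigma'Px\|^2\le\int\sigma\,P(x^2)\,d\mu=\frac AC\int x^2d\nu^+\le\int x^2d\rho\le Ac_0^2\eta^2 .$$

Suppose that $\int\theta W\,d\rho>\omega_W(\delta,\tau)$. Then $\mathcal K_1$ is nonempty and $\mathsf d(\gamma Pu,\mathcal K_1)\le c_0\sqrt A\,\eta$. By (4), $\mathsf d(e,\mathcal K_1)\le2c_0\sqrt A\,\eta$, which contradicts (6). Hence $\int\theta W\,d\rho\le\omega_W(\delta,\tau)$, which is the claim. ∎

**Estimation.** Take $W=\Delta$ and output any $\hat f\in\mathcal V$, or any member of $\mathcal G$ if $\mathcal V$ is empty. The failure event contributes at most $2/n$ to the expected error.

On the good event, consider the pair $(\hat f,g^\star)$. The error is at most $X+1/n$, where $X=\sup_\nu\int\Delta\,d\nu$ over admissible state marginals. For atomless $\rho$, Lemma 2.3 gives $X\le CH\omega_\Delta(\delta)$, which proves part 2.

In general, let $a(s)$ attain $\Delta(s)$. On $B_\tau$ we use
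$$\Delta(s)\le|e-\gamma Pu|(s,a(s))+\gamma P\Delta(s,a(s)).$$
Playing $a(s)$ from $\nu$ produces admissible measures. Thus Lemma 2.3 and (5) give

$$X\le CH\omega_\Delta(\delta,\tau)+c_0C\big(\eta+\sqrt{A|B_\tau|/n}\big)+\gamma X.$$

Rearranging proves part 1.

**Optimization.** Small conflict says that each pair of survivors shares a good policy. We need one policy that is good for all survivors, under an unknown occupancy.

**Lemma 2.4.** *Let $A=2$ and let $\mathcal V\subseteq\mathcal F$ be finite. Let $\Sigma$ be the set of $\sigma:\mathcal S\to[0,1]$ with $\int\sigma\chi\,d\rho\le\varepsilon$ for every pair in $\mathcal V$. Then some policy $\pi$ satisfies*
$$\int\sigma(s)\big(V_g(s)-\mathbb E_{a\sim\pi(s)}g(s,a)\big)\,d\rho\le\sqrt{2\varepsilon}\qquad\text{for all }g\in\mathcal V,\ \sigma\in\Sigma.$$

**Proof.** Policies form a weakly compact convex subset of $L^2(\rho)$, and the left side is affine and weakly continuous in $\pi$. By the minimax theorem, it suffices to respond to a finitely supported distribution over $(g,\sigma)$.

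Put $l_g(s,a)=V_g(s)-g(s,a)\in[0,2]$ and $q_a(s)=\mathbb E[\sigma(s)l_g(s,a)]$. The best response has value $\int\min(q_1,q_2)\,d\rho$.

Let $(f,\tilde\sigma)$ be an independent copy of $(g,\sigma)$. The conflict of $f$ and $g$ satisfies
$$\chi(s)\ge\min\{l_f(s,1),l_g(s,2)\}\ge \tfrac12l_f(s,1)\,l_g(s,2).$$
Since $\tilde\sigma\le1$, we get $q_1q_2\le2\,\mathbb E[\sigma\chi]$. Hence $\int\min(q_1,q_2)\,d\rho\le(\int q_1q_2\,d\rho)^{1/2}\le\sqrt{2\varepsilon}$. ∎

Take $W=\chi$ and output this policy with $\varepsilon=H\omega_\chi(\delta)$. By Lemma 2.3, the function $\sigma$ of every admissible state marginal lies in $\Sigma$. Applying Lemma 2.4 with $g=g^\star$ to each term of (2), the regret is at most $H(\frac C2\sqrt{2\varepsilon}+\frac2n)$. The failure event adds at most $2H/n$. This proves part 3. ∎

### 2.4 Discussion

**Proof of Corollary 1.2.** Apply Lemma 2.2 at discount $(1-\theta)\gamma$, using the set of functions with values in $(1-\theta)\gamma U$. This needs no coverage. Every surviving pair has
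$$\|\mathrm{dist}(e,\gamma(1-\theta)U)\|\le c_0\eta\le m^{-1/2}.$$
So the constant function $\theta$ is feasible in (1), and $\theta\int\Delta\,d\rho\le\omega_\Delta(m^{-1/2})\le16\,\mathrm{Err}_m(A)$. The net and the failure event add $3/n$. ∎

**Known cases.**

- For $\gamma=0$ we have $\omega_\Delta\le\sqrt A\,\delta$, which gives the rate of regression.
- For finite $\mathcal S$ and small $\tau$ we have $\omega_\Delta=0$, which gives a tabular rate.
- Consider the pair behind Theorem 1.1 of Foster et al., scaled by $1-\gamma$. It has $e=\gamma/4$ on the intermediate states and $u=2/3$ at the uncovered state. Taking $\theta=5/8$ on the intermediate states gives $\omega_\Delta(0,\tau)\ge5\gamma/64$ once these states have mass at most $\tau$. This recovers hardness that grows polynomially with their number.

**Classes that are always learnable.** If $\mathcal F$ is $\{0,1\}$-valued, then $\mathrm{dist}(e,\gamma U)\ge(1-\gamma)|e|$. Thus $\omega_\Delta\le\sqrt A\,H\delta$ for every $\rho$. For these classes, realizability and concentrability do suffice on state spaces of any size.

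**Where concentrability matters.** Let $\rho$ be atomless and $\mathcal F=\{0,f\}$, where $f=1$ at one state $z$ and $f=1/2$ elsewhere. The distance in (1) is $(\frac12-\gamma(1-\theta))_+$ almost everywhere. So $\omega_\Delta(\delta)\le\delta$ if $\gamma\le1/2$, while $\omega_\Delta(0)>0$ if $\gamma>1/2$.

At exactly $\gamma=1/2$, this class is learnable with concentrability but not without it. Indeed, if every other state moves to $z$ with zero reward, both candidates fit the data, as in Amortila et al. (2020). Hence the change of discount in Corollary 1.2 cannot be removed.

## 3 Proof of Theorem 1.3

**Upper bounds.** If $\mu$ is a mixture of admissible distributions, then $\mu P$ is a mixture of admissible state marginals. Hence $\mu P\le(C/A)\rho$ on $\mathcal S$. Apply Lemma 2.2 with the convex set

$$\mathcal K=\{\gamma P'u:\ \mu P'\le(C/A)\rho\},\tag{7}$$

which contains $\gamma Pu$. Every surviving pair has $\mathsf d(e,\mathcal K)\le c_0\eta$, so $\int W\,d\rho\le\overline\omega_W$. The estimation bound follows from concentrability. The regret bound follows as in Section 2.3, using Lemma 2.4 with $\varepsilon=\overline\omega_\chi$.

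**Lower bounds.** Now all the data must be reachable. We start the MDP from $\rho$ and send unplanted states only to planted states or to $\bot$, so that distribution shift cannot compound.

Let $\Lambda=pC/(2A^2)$. Let $f,g,P'$ satisfy $\mu P'\le\Lambda\rho$ and $\|e-(1-p)\gamma P'u\|\le n^{-1/2}$. Put $\zeta=0.01/n$, and partition $\mathcal S$ into finitely many blocks on which $V_f$ and $V_g$ vary by at most $\zeta$.

Define $P_0$ by first drawing from $P'$. If the draw lies in a block of positive mass, resample it from $\rho$ conditioned on that block. Otherwise move to $\bot$. Then $\mu P_0\le\Lambda\rho$, and $|P_0u-P'u|\le2\zeta$ holds $\mu$-almost everywhere. So Lemma 2.1(3) applies with the constant function $p$.

Let $k$ be a multiple of $2/p$. Split each block into $k$ pieces of equal mass, labeled $1,\dots,k$. Choose $pk/2$ labels uniformly at random, and let $I$ be the set of states carrying them. Let $P_I$ be defined like $P_0$, but resampling within the intersection of the block with $I$. Then $\mu P_I\le(2\Lambda/p)\rho$.

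The MDP $M_{h,I}$ has $d_0=\rho$. It uses $K_h^{\rm pl}$ on $I$. Off $I$ it uses $K_h^{\rm un}$, built from $P_I$ in place of $P_0$. It has the required properties:

- $Q^\star=h$, by Lemma 2.1(1).
- $\mu$ is admissible, being the time-$0$ law of the uniform policy.
- Concentrability holds. The state marginal is $\rho$ at time $0$, and at most $A\,\mu P_I\le(C/A)\rho$ at time $1$. At time $1$ it is supported on $I$, so every episode has ended by time $2$.

It remains to compare the data law, averaged over $I$, with $\mathbb P_h^0$. Since $|P_IV_h-P_0V_h|\le\zeta$, computing the reward means $m_h$ from $P_0$ instead of $P_I$ changes the data law by at most $n\zeta=0.01$ in total variation.

After this change, sample $i$ can be generated from a triple $(\lambda_i,\iota_i,\lambda_i')$ by a rule that does not involve $I$. Here $\lambda_i$ is the label of the sampled state, $\iota_i$ indicates whether that label is planted, and $\lambda_i'$ is a uniform planted label used for the next state. The same rule generates $\mathbb P_h^0$ if all $3n$ variables are independent, with labels uniform on $\{1,\dots,k\}$ and $\iota_i\sim\mathrm{Bernoulli}(p/2)$.

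Under both laws, the $\iota_i$ are independent $\mathrm{Bernoulli}(p/2)$ variables, and the $2n$ labels are distinct with probability tending to one as $k\to\infty$. Given the $\iota_i$ and distinctness, the labels are uniform among distinct tuples, by symmetry. So for large $k$, the averaged data law is within $0.05$ of $\mathbb P_h^0$.

The averaged laws for $f$ and $g$ are therefore within $1/2$ of each other. With the losses of Section 2.2, the learner's loss is at least $\int L_h\,d\rho$. By (3), some $M_{h,I}$ has expected loss at least $\frac14\int W\,d\rho$. ∎

## 4 Conclusion

Under realizability and concentrability, learnability is decided by how often the difference of two candidates leaves its own discounted range. For uniform linear features this event is exponentially rare, and concentrability does not compensate.

Some gaps remain. The general characterization of regret needs two actions and atomless data, and its two sides differ by a square root. The general estimator uses $\rho$ and is not computationally efficient. Our results also do not cover trajectory data, for which a class-by-class characterization is open.

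## Appendix A: Proof of Lemma 2.2

For $f\in\mathcal G$, let $Y_f=f(s,a)-r-\gamma V_f(s')$ and $b_f=\mathbb E[Y_f\mid s,a]$. Then $|Y_f|\le6$, and $b_f-b_g=e-\gamma Pu$ for every pair.

We use two kinds of test functions $w$, each with a tolerance $\epsilon_w$.

- For each pair and each of its sets $\mathcal K$, let $w$ be $e$ minus its projection onto the $L^2(\mu)$-closure of $\mathcal K$. Then $|w|\le4$. Put $\epsilon_w=\eta\|w\|+\eta^2$. There are at most $2|\mathcal G|^2$ such tests.
- Let $w$ be any function equal to $\pm1$ on $B_\tau\times\mathcal A$ and to $0$ elsewhere. Put $\epsilon_w=\eta+\sqrt{A|B_\tau|/n}$. There are $2^{A|B_\tau|}$ such tests.

Apply Bernstein's inequality to the first kind, using $\mathbb E[(wY_f)^2]\le36\|w\|^2$, and Hoeffding's inequality to the second. By a union bound, with probability at least $1-1/n$,

$$\big|\mathbb E_n[wY_f]-\langle w,b_f\rangle\big|\le c_1\epsilon_w\qquad\text{for all $f\in\mathcal G$ and all tests $w$}.$$

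Here $\mathbb E_n$ is the sample average and $c_1$ is an absolute constant.

Let $\mathcal V$ consist of those $f\in\mathcal G$ with $|\mathbb E_n[wY_f]|\le(c_1+12)\epsilon_w$ for all tests. A net point $g^\star$ within $1/n$ of $Q^\star$ has $|b_{g^\star}|\le2/n$. Since $\ell\ge\log 2$, this gives $|\langle w,b_{g^\star}\rangle|\le8/n\le12\epsilon_w$, so $g^\star\in\mathcal V$. For any pair in $\mathcal V$ and any test,

$$|\langle w,e-\gamma Pu\rangle|\le c\,\epsilon_w.$$

Taking $w$ to be the sign of $e-\gamma Pu$ on $B_\tau\times\mathcal A$ gives (5).

For a projection test, $\|w\|=\mathsf d(e,\mathcal K)$, and $\langle w,e-v\rangle\ge\|w\|^2$ for all $v\in\mathcal K$. Therefore

$$\|w\|^2-\|w\|\,\mathsf d(\gamma Pu,\mathcal K)\le\langle w,e-\gamma Pu\rangle\le c(\eta\|w\|+\eta^2).$$

If $\|w\|\ge\eta$, dividing by $\|w\|$ gives (4). Otherwise (4) is immediate. ∎

## Appendix B: Proof of Theorem 1.4

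For $\|w\|_*=1$, let $x=\langle w,Z\rangle$ have density $\psi$ on $[-1,1]$ and tail $T(y)=\Pr(x>y)$. The density is even, and $\psi^{1/(d-1)}$ is concave by Brunn's theorem. Hence $\psi$ is unimodal and log-concave, with $\psi(y)\ge\psi(0)(1-|y|)^{d-1}$. Integrating gives $1/2\le\psi(0)\le d/2$.

A volume argument gives $|\mathcal G|\le(3n)^d$, so $\eta^2\le cd\log(2n)/n$.

### B.1 General Data

**Upper bound.** If $\|e\|_\infty=\alpha$, then $U\subseteq[-\alpha,\alpha]$, so $\|\mathrm{dist}(e,\gamma U)\|\ge\alpha\sqrt\Gamma$. Apply Lemma 2.2 with $\mathcal K_0$ alone. Every survivor is then within $c_0\eta/\sqrt\Gamma+1/n$ of $Q^\star$ in the supremum norm. Its greedy policy has the stated regret by (2).

**Lower bound.** Let $w$ attain $\Gamma$. Put $x_a=\langle w,s_a\rangle$ and $\alpha=\min\{1,(4n\Gamma)^{-1/2}\}$. Take $f=\alpha x_a$ and $g=-f$. Then

$$e=2\alpha x_a,\qquad u=\alpha(x_1+x_2),\qquad U=[-2\alpha,2\alpha],\qquad\chi=\alpha|x_1-x_2|.$$

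The endpoints of $U$ are attained at states whose two actions have equal features. We choose these as $z_\pm$, so all-policy realizability holds.

Let $\theta=\frac12\,1\{\max_a|x_a|\le\gamma/2\}$. The distance in (1) equals $2\alpha(|x_a|-\gamma)_+$, which has norm at most $n^{-1/2}$.

By unimodality, $\Pr(|x|\le\gamma/2)\ge1/4$. Since $\psi\le d/2$, an interval of length $1/(4d)$ has probability at most $1/8$. So with probability at least $1/32$, both $\theta=1/2$ and $|x_1-x_2|\ge1/(8d)$ hold. Thus $\int\theta\chi\,d\rho\ge\alpha/(512d)$, and Section 2.2 gives part 1.

### B.2 Bounds on $\Gamma$

For a fixed direction,

$$\mathbb E(|x|-\gamma)_+^2=4\int_\gamma^1(y-\gamma)T(y)\,dy\le2T(\gamma).\tag{8}$$

**Lower bound for every body.** Let $z\in\Phi$ have $\langle w,z\rangle=1$. The cap $\Phi\cap\{\langle w,\cdot\rangle>y\}$ contains $yz+(1-y)(\Phi\cap\{\langle w,\cdot\rangle>0\})$. Hence $T(y)\ge(1-y)^d/2$, and (8) gives
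$$\Gamma\ge\frac{2(1-\gamma)^{d+2}}{(d+1)(d+2)}.$$

**Upper bound for every body.** The value of $\Gamma$ is invariant under invertible linear maps, so assume that $Z$ has identity covariance. Let $\mathcal Z_q$ be the convex body with support function $w\mapsto(\mathbb E|\langle w,Z\rangle|^q)^{1/q}$. We use two known results in this normalization:

- $\mathrm{vol}(\mathcal Z_q)^{1/d}\le c\sqrt{q/d}$ for $2\le q\le d$ (Paouris, 2006).
- $\mathrm{vol}(\Phi)^{1/d}\ge1/c$, that is, isotropic constants are bounded (Klartag and Lehec, 2024).

Take $q=d/c'$ for a large absolute constant $c'$. If $q<2$, the claim is trivial. Otherwise $\mathrm{vol}(4\mathcal Z_q)<\mathrm{vol}(\Phi)$, so $\Phi\not\subseteq4\mathcal Z_q$. Hence some $w$ with $\|w\|_*=1$ has $(\mathbb E|x|^q)^{1/q}<1/4$. Markov's inequality gives $\Gamma\le\Pr(|x|>1/2)\le2^{-q}$.

**The ball.** Here $\psi(y)=\psi(0)(1-y^2)^{(d-1)/2}$. For $0\le y\le1$,

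$$\frac{(1-y^2)^{(d+1)/2}}{2(d+1)}\le T(y)\le\frac12(1-y^2)^{d/2}.\tag{9}$$

The left side follows from $T(y)\ge\int_y^1z\psi(z)\,dz$. The right side holds because the cap lies in a half-ball of radius $\sqrt{1-y^2}$. Insert (9) into (8), using $1-y^2\ge(1+\gamma)(1-y)$ for the lower bound. This proves part 2.

### B.3 Admissible Data on the Ball

For $\beta\in(0,1)$, the ratio $\psi(\beta y)/\psi(y)$ increases on $[0,1)$. It equals $\Lambda\ge1$ at the point $y=y(\beta,\Lambda)$ given by

$$y^2=\frac{\kappa-1}{\kappa-\beta^2},\qquad\kappa=\Lambda^{2/(d-1)}.$$

At this point,

$$(1-\beta^2y^2)^{(d-1)/2}=1/N(\beta,\Lambda).\tag{10}$$

**Lower bound.** Let $\beta=(1-p)\gamma$, $\Lambda=pC/64$, $y=y(\beta,\Lambda)$ and $\alpha=1/(4d)$. Let $x_a$ and $z_a$ be the first two coordinates of $s_a$. Take

$$f=\tfrac12(z_a+\alpha x_a),\qquad g=\tfrac12(z_a-\alpha x_a),\qquad\text{so that } e=\alpha x_a.$$

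On $E=\{z_1\ge0,\ z_2\le-2\alpha\}$, action $1$ is greedy for both functions, so $u=\alpha x_1$. Under $\rho$, the event $E$ is independent of $x_1$. It has probability at least $\frac12(\frac12-\alpha d)=\frac18$.

Define $P'$ as follows. If $|x_a|\le\beta y$, draw $s'$ from $\rho$ conditioned on $E$ and on $x_1'=x_a/\beta$. Otherwise move to $\bot$. Under $\mu P'$, the coordinate $x_1'$ has density $\beta\psi(\beta x)1\{|x|\le y\}\le\Lambda\psi(x)$. Hence $\mu P'\le8\Lambda\rho=(pC/8)\rho$, as Theorem 1.3 requires.

The residual $e-\beta P'u$ vanishes when $|x_a|\le\beta y$. By (9) and (10),
$$\|e-\beta P'u\|^2\le2T(\beta y)\le1/N(\beta,\Lambda)\le1/n.$$

The conflict is $\chi=\frac12(\alpha|x_1-x_2|-|z_1-z_2|)_+$. The vector $(x_1-x_2,z_1-z_2)$ has a uniform angle $\varphi$, independent of its length. Its mean length is at least $\mathbb E|x_1-x_2|\ge1/(4d)$. With probability at least $\alpha/c$ we have $|\sin\varphi|\le\alpha/4$, and then $\alpha|\cos\varphi|-|\sin\varphi|\ge\alpha/4$. Thus $\int\chi\,d\rho\ge1/(cd^3)$, and Theorem 1.3 gives the lower bound.

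**Upper bound.** Now let $\beta=\gamma+p$, $\Lambda=2C/p$ and $y=y(\beta,\Lambda)$. Since $\Lambda\ge3$,
$$y^2\ge1-\kappa^{-1}\ge 1-\exp\big(-\tfrac2{d-1}\big)\ge1/d.$$

By log-concavity, the mean excess $\mathbb E[x-y\mid x>y]$ is nonincreasing in $y$. At $0$ it equals $\mathbb E|x|\le d^{-1/2}$. Hence $\mathbb E(x-y)_+\le yT(y)$. Monotonicity of the density ratio also gives $T(\beta y)\ge\beta\int_y^1\psi(\beta z)\,dz\ge\beta\Lambda T(y)$. Together,

$$\gamma C\,\mathbb E(x-y)_+\le\tfrac p2\,y\,T(\beta y).\tag{11}$$

Consider any pair, and write $e=\alpha x_a$ with $\alpha\ge0$ and $x_a=\langle w,s_a\rangle$ for a unit vector $w$. On $\mathcal S$ we have
$$u\le\alpha\big(y+(x_1-y)_++(x_2-y)_+\big),$$
and $u(\bot)=0\le\alpha y$. Let $G=\{(s,a):x_a>\beta y\}$, so that $\mu(G)=T(\beta y)$. For any $P'$ with $\mu P'\le(C/2)\rho$, inequality (11) gives

$$\int_G(e-\gamma P'u)\,d\mu\ge\alpha\big[(\beta-\gamma)yT(\beta y)-\gamma C\,\mathbb E(x-y)_+\big]\ge\tfrac12\alpha p\,y\,T(\beta y).$$

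By the Cauchy-Schwarz inequality, the set (7) satisfies $\mathsf d(e,\mathcal K)\ge\frac12\alpha py\sqrt{T(\beta y)}$. Since $1-\beta\ge1/(2H)$, (9) and (10) give $T(\beta y)\ge1/(cdH\,N(\beta,\Lambda))$.

By Lemma 2.2, every surviving pair therefore satisfies
$$\|e\|_\infty=\alpha\le\frac{c\,\eta\,d}{p}\sqrt{H\,N(\beta,\Lambda)}.$$
By (2), the greedy policy of any survivor attains the upper bound in part 3. ∎
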